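# A Short Proof of the Utility–Backlog Tradeoff in Interference Limited Underlay D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Device-to-device (D2D) links that reuse a cellular band must limit their interference to the access point. The main theorem of Sarikaya, Inaltekin, Alpcan and Evans states that a joint flow control and scheduling algorithm with parameter $V$ comes within $O(1/V)$ of the optimal utility, with $O(V)$ backlog. We give a short proof in their model: channels i.i.d. over time, rates with finite second moments, bounded admissions, a peak interference limit and continuously differentiable concave utilities. Long-term rates are defined there as upper limits of sample averages, and we prove the utility bound for these rates with probability one. The proof restarts the usual drift inequality at an arbitrary slot and applies Lévy's upward theorem. It needs no strictly feasible policy, no higher moments, no tail bound on any queue and no law of large numbers.

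## I. Introduction

Direct communication between nearby devices lets a cellular system reuse its spectrum, at the price of interference at the access point (AP). A controller must therefore decide in every slot how much traffic to admit and which pair may transmit, usually without knowing the channel statistics.

Sarikaya et al. [1] treat this problem with a queue-based algorithm. Their main result, [1, Theorem 2], bounds its utility loss by $B/V$ and its backlog by a linear function of $V$. The utility is evaluated at long-term rates defined along the sample path [1, Section III-A], so it is a random variable. The classical drift argument bounds only its mean. In the existing theory, most of the work lies in passing from the mean to the sample path.

We show that this passage needs no further estimate. The drift argument gives the same bound on the conditional mean after every finite history, because the backlog at the end of that history is a one-time cost. As the history grows, the conditional mean converges to the utility itself. Our contributions are as follows.

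**(a)** We prove [1, Theorem 2] under the assumptions of [1], recalled in Section III. The utility bound holds with probability one and the backlog bound holds in every slot. The only outside tools are Fatou's lemma and Lévy's upward theorem.

**(b)** As a supplement, we show in the same model that the utility bound also holds for the lower limit in time, and that the average interference constraint holds with probability one. Part (a) does not use this.

The drift inequality and the threshold bound on the data queues are standard, and we derive both in full. The simplification consists in removing the estimates that usually follow them. For the weaker statement about means alone, our argument reduces to the textbook one, and we claim no gain there.

## II. Related Works

Max-weight scheduling is due to Tassiulas and Ephremides [3]. Its combination with flow control and virtual queues, the drift-plus-penalty method, is developed in [4], [5]. A compact account of the bound in expectation is [6, Section II], which our Step 2 follows. Deterministic backlog bounds from flow control, as in our Step 1, appear in [5], [7].

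The proof in [1] compares the algorithm with a stationary policy having positive slack, and then invokes the Lyapunov optimization theorem of [4], which concerns averages of expectations. A later version of that work is [2].

The closest work, and the simplest earlier route we know to the sample path bound, is Neely's [8]. Its main theorem assumes a negative drift term and bounded conditional fourth moments of the queue increments. The proof establishes in turn a negative drift for the norm of the queue vector, a time-averaged third moment bound, and summability conditions for the squared queues and the squared Lyapunov increments. It then applies a martingale strong law. Our proof of Theorem 1 uses none of these steps. The result of [8] covers more general systems and controls the lower limit of the utility. Proposition 1 obtains that conclusion in the present model, using the strong law but none of the preceding chain.

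Wei, Yu and Neely [9] obtain finite-time sample path bounds for bounded increments, using strict feasibility, stopping times and exponential tail bounds. Ribeiro [10] gives almost sure guarantees for the related stochastic dual method. Bedi and Rajawat [11] add convergence rates, assuming among other things bounded subgradients and multipliers projected onto a compact set.

Fatou's lemma is considered in [8, Section I-A], for time averages already known to converge to a constant. We use it conditionally, and Lévy's theorem then makes that hypothesis unnecessary. Lévy's theorem is a familiar tool for payoffs that ignore finite prefixes, for example in stochastic games [12]. We have not seen it used in this way for drift-plus-penalty control.

## III. System Model, Scheduling Policy and Network Stability

### A. System Model

There are $N$ D2D pairs, with transmit power $P$. The channel states $\omega(0),\omega(1),\dots$ are i.i.d. The state $\omega(t)$ determines the rate $R_i(t)\ge0$ available to pair $i$ and its interference gain $g_i(t)\ge0$ to the AP. We assume $\mathbb E[R_i(t)^2]\le R_{\max}^2$.

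In slot $t$, pair $i$ admits $A_i(t)\in[0,A_{\max}]$ bits, where $A_{\max}>0$. As in [1], its long-term rate is
$$
x_i=\limsup_{T\to\infty}\bar A_i(T),\qquad\text{where}\quad \bar A(T)=\frac1T\sum_{t=0}^{T-1}A(t). \tag{1}
$$
Its utility $U_i$ is increasing, concave and continuously differentiable on $[0,\infty)$, with $U_i(0)=0$. We write $U(x)=\sum_iU_i(x_i)$.

### B. Scheduling Policy

Let $\gamma\ge0$ and $\nu\ge0$ be the average and peak interference limits. The decisions allowed in state $\omega$ form the set
$$
K(\omega)=\Big\{I\in[0,1]^N:\ \sum_iI_i\le1,\quad I_i=0\text{ if }Pg_i>\nu\Big\}.
$$

**Definition 1.** A *stationary scheduling policy* is a measurable map $J$ with $J(\omega)\in K(\omega)$ for all $\omega$.

This form of the peak constraint is the one in the verbal scheduling rule of [1] and in [2]. It is also written in [1] as $\sum_iI_iPg_i\le\nu$. Our proofs hold unchanged if $K(\omega)$ is defined that way.

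An allowed decision causes interference at most $\hat G(t)=\min\{\nu,\,P\max_ig_i(t)\}$. Let $G_{\max}$ be a finite constant with $\mathbb E[\hat G(t)^2]\le G_{\max}^2$, for instance $G_{\max}=\nu$. The case $\nu=\infty$ is also covered if the gains $g_i$ have finite second moments.

### C. Network Stability

**Definition 2.** The *stability region* $\Lambda$ is the set of $y\in\mathbb R_+^N$ for which some stationary scheduling policy $J$ satisfies
$$
\mathbb E[J_iR_i]\ge y_i\ \text{ for all }i,\qquad \mathbb E\Big[\sum_iJ_iPg_i\Big]\le\gamma. \tag{2}
$$

## IV. A Bound on the Stability Region

We need only one property of $\Lambda$. For $q\in\mathbb R_+^N$ and $z\ge0$, define the maximum weight
$$
w(q,z,\omega)=\max_{I\in K(\omega)}\sum_iI_i\,(q_iR_i-zPg_i).
$$

**Lemma 1.** *If $y\in\Lambda$, then $\mathbb E[w(q,z,\omega)]\ge q\cdot y-\gamma z$.*

*Proof.* The maximum is at least the value at $I=J(\omega)$, with $J$ as in (2). Take expectations. ∎

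## V. Control with Centralized Scheduling

### A. Problem Formulation

The benchmark is the best utility of an admissible rate vector in the stability region:
$$
U^*=\sup\{U(y):\ y\in\Lambda\cap[0,A_{\max}]^N\}.
$$
The cap $A_{\max}$ is implicit in [1], since every rate of the form (1) obeys it. It is inactive when $A_{\max}\ge R_{\max}$.

### B. Queue Dynamics

A decision $I(t)$ gives service $S_i(t)=I_i(t)R_i(t)$ and causes interference $G(t)=\sum_iI_i(t)Pg_i(t)$. The data queues and the virtual interference queue start from fixed nonnegative values and evolve by
$$
Q_i(t+1)=[Q_i(t)-S_i(t)]^++A_i(t),\qquad Z(t+1)=[Z(t)-\gamma+G(t)]^+ . \tag{3}
$$

### C. Dynamic Control

**Control algorithm [1].** Fix $V>0$. In each slot do the following, breaking ties by any fixed measurable rule.

1. *Flow control.* Choose $A_i(t)$ to maximize $VU_i(a)-Q_i(t)a$ over $0\le a\le A_{\max}$.
2. *Scheduling.* Choose $I(t)\in K(\omega(t))$ attaining $W(t):=w(Q(t),Z(t),\omega(t))$.

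Thus, among the pairs that meet the peak constraint, the scheduler serves one with the largest weight $Q_iR_i-ZPg_i$. It idles if none has nonnegative weight.

**Theorem 1** ([1, Theorem 2]). *In the model of Section III, let $V>0$ and let $x^*$ be the vector of long-term rates (1) produced by the algorithm. Put*
$$
B=\tfrac12\big(NA_{\max}^2+NR_{\max}^2+\gamma^2+G_{\max}^2\big).
$$
*Then, with probability one,*
$$
\sum_{i=1}^NU_i(x_i^*)\ge U^*-\frac BV. \tag{4}
$$
*Moreover, for every pair $i$ and every slot $t$,*
$$
Q_i(t)\le\max\{Q_i(0),\ VU_i'(0)+A_{\max}\}. \tag{5}
$$
*In particular, with the constants $\epsilon=B/\sum_i(Q_i(0)+A_{\max})$ and $\kappa=\epsilon\sum_iU_i'(0)$,*
$$
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E[Q_i(t)]\le\frac{B+V\kappa}{\epsilon}. \tag{6}
$$

*Proof.* See Appendix A. ∎

The proof also covers rates defined through expectations. Taking $s=0$ in (9) below and using Jensen's inequality gives $\liminf_T U(\mathbb E[\bar A(T)])\ge U^*-B/V$.

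The next statement goes beyond [1, Theorem 2].

**Proposition 1.** *Under the assumptions of Theorem 1, with probability one,*
$$
\liminf_{T\to\infty}U(\bar A(T))\ge U^*-\frac BV
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}G(t)\le\gamma .
$$

*Proof.* See Appendix B. ∎

## VI. Conclusion

Each half of the main theorem of [1] has a short explanation. The data queues are bounded because admission stops above a threshold. The utility bound holds almost surely because it holds in conditional mean after every finite history. Neither argument needs a stability analysis of the virtual queue.

## Appendix A: Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given $\omega(0),\dots,\omega(t-1)$. This history determines $Q(t)$, $Z(t)$ and $A(t)$, and is independent of $\omega(t)$. We use two textbook facts [13, Sections 9.7 and 14.2].

- *Fatou's lemma.* If the variables $X_T$ are uniformly bounded, then $\mathbb E_s[\limsup_TX_T]\ge\limsup_T\mathbb E_s[X_T]$ almost surely.
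- *Lévy's upward theorem.* If $X$ is a bounded measurable function of $\omega(0),\omega(1),\dots$, then $\mathbb E_s[X]\to X$ almost surely as $s\to\infty$.

**Step 1: Backlog.** Concavity gives $U_i(a)\le U_i'(0)a$, so $A_i(t)=0$ whenever $Q_i(t)>VU_i'(0)$. In any other slot the queue grows by at most $A_{\max}$. Induction gives (5), and summing over $i$ gives (6).

**Step 2: Drift.** Let $L(t)=\frac12\big(Z(t)^2+\sum_iQ_i(t)^2\big)$. It is integrable, since in one slot $Q_i$ grows by at most $A_{\max}$ and $Z$ by at most $\hat G(t)$. For $q,r,a\ge0$,
$$
\big([q-r+a]^+\big)^2\le\big([q-r]^++a\big)^2\le q^2+r^2+a^2+2q(a-r).
$$
Apply this to each queue in (3). Since $W(t)=Q(t)\cdot S(t)-Z(t)G(t)$, we get
$$
L(t+1)-L(t)\le C(t)+Q(t)\cdot A(t)-\gamma Z(t)-W(t), \tag{7}
$$
where $C(t)=\frac12\big(NA_{\max}^2+\sum_iR_i(t)^2+\gamma^2+\hat G(t)^2\big)$ satisfies $\mathbb E_t[C(t)]\le B$. For $y\in\Lambda\cap[0,A_{\max}]^N$, Lemma 1 and then the flow control rule give
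$$
\mathbb E_t[L(t+1)]-L(t)\le B+Q(t)\cdot(A(t)-y)\le B+V\big(U(A(t))-U(y)\big).
$$
Let $U(y)\to U^*$ and put $c=U^*-B/V$. Then
$$
\mathbb E_t[L(t+1)]-L(t)\le V\big(U(A(t))-c\big). \tag{8}
$$

**Step 3: Restart.** Fix a slot $s$, apply $\mathbb E_s$ to (8), and sum over $s\le t<T$. We have $L(T)\ge0$. Also $\sum_{t=s}^{T-1}U(A(t))\le T\,U(\bar A(T))$, because $U$ is nonnegative and concave. Hence
$$
\mathbb E_s\big[U(\bar A(T))\big]\ge\Big(1-\frac sT\Big)c-\frac{L(s)}{VT}. \tag{9}
$$
The variables $U(\bar A(T))$ are uniformly bounded. Since each $U_i$ is continuous and increasing, $U(x^*)\ge\limsup_TU(\bar A(T))$. Letting $T\to\infty$ in (9), Fatou's lemma gives
$$
\mathbb E_s[U(x^*)]\ge c\qquad\text{almost surely, for every }s.
$$
Letting $s\to\infty$, Lévy's theorem gives $U(x^*)\ge c$ almost surely. This is (4). ∎

## Appendix B: Proof of Proposition 1

Put $D(t)=W(t)-\mathbb E_t[W(t)]$. Substitute $W(t)=\mathbb E_t[W(t)]+D(t)$ in (7), and use Lemma 1 and the flow control rule as in Step 2. Almost surely,
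$$
L(t+1)-L(t)\le C(t)-D(t)+V\big(U(A(t))-U^*\big).
$$
Summing and using concavity,
$$
\frac{L(T)}T+VU^*\le VU(\bar A(T))+\frac{L(0)}T+\frac1T\sum_{t=0}^{T-1}\big(C(t)-D(t)\big). \tag{10}
$$

Let $Q_{\max}$ be the largest of the bounds in (5). Idling is allowed and interference only lowers a weight, so
$$
0\le W(t)\le Q_{\max}\sum_iR_i(t),
$$
however large $Z(t)$ is. The $D(t)$ are therefore martingale differences with uniformly bounded second moments. By the classical strong law for such sequences (stated in [8, Theorem 4]), their averages tend to zero almost surely. The $C(t)$ are i.i.d. with mean at most $B$. So the last term of (10) converges almost surely to a limit that is at most $B$.

Dropping $L(T)\ge0$ from (10) gives the first claim. Since $U(\bar A(T))$ is bounded, (10) also gives $Z(T)^2=O(T)$ almost surely. By (3), $\sum_{t<T}G(t)\le\gamma T+Z(T)$, and the second claim follows. ∎
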